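\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\bf ON A LOWER BOUND FOR MINIMIZING A CONVEX FUNCTION OF THREE VARIABLES
ON A CUBE BY INEXACT COORDINATE COMPARISONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nesterov's halving method minimizes a smooth convex function on a square at a
linear rate by searching along coordinate lines. We ask how far such a rate
extends when a method may only compare points that differ in one coordinate,
and an adversary may reverse any answer for which the two values differ by at
most $\Delta$. Normalize the side of the domain and the Lipschitz constants to
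one, and let $0<\Delta\le1$. We prove that on a cube of dimension at least
three, every randomized method with $N$ comparisons has, in the worst case and
with probability at least $2/5$, an error of at least $c\Delta^{3/5}/N$ on smooth
convex functions and at least $c\Delta^{2/5}/N$ on Lipschitz convex functions.
The smallest attainable errors are of order $\Delta^{2/3}$ and $\Delta^{1/2}$,
both on the square and on the three-dimensional cube. On the square,
$O(\log^2(2/\Delta))$ comparisons reach them. On the cube, this takes
$\Omega(\Delta^{-1/15})$ and $\Omega(\Delta^{-1/10})$ comparisons, respectively.
We do not prove that the exponents in the lower bound are optimal.
\end{abstract}

\section{Introduction}

Convex problems in a few variables arise, for instance, as duals of large
problems with a few constraints. They can usually be solved at a linear rate:
the center of gravity method reaches relative accuracy $\eps$ in dimension $d$
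with $O(d\log(1/\eps))$ evaluations of the function and a subgradient \cite{NY}.
It is natural to ask how much of this information can be given up while the
cost remains polynomial in $\log(1/\eps)$.

A method of Yu.~E.~Nesterov for the square needs very little. It searches along
a coordinate line, reads the sign of the transversal derivative, and discards
half of the domain. Pasechnyuk and Stonyakin \cite{PS} analyzed it for convex
$L$-Lipschitz functions with $M$-Lipschitz gradient on a square of side $R$.
They proved that $O(\log(LR/\eps))$ golden section searches suffice, and that
errors of order $\eps/(MR)$ in the searches and $\eps/R$ in the gradient are
harmless. They also gave a nonsmooth function on which the method fails.
Gladin et al.\ \cite{G} extended the method, with inexact gradients, to cubes
of small dimension.

Golden section search uses only comparisons of values. A model for comparisons
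with an error at most $\Delta$ is the order oracle of Lobanov, Gasnikov and
Krasnov \cite{LGK}. Chervonenkis et al.\ \cite[Theorem 3]{C} implemented the
whole halving method by such comparisons along coordinate lines. For smooth
$\mu$-strongly convex functions they reach an accuracy of order
$MR\sqrt{\Delta\log(LR/\Delta)/\mu}$, with a number of comparisons that is a
product of two logarithms. The papers \cite{PS,C} are the closest to ours.

The lower bounds known to us for related oracles are of a different kind.
Those of \cite{A} are logarithmic in the accuracy. Those of \cite{D,RM,RL} need
a growing dimension to force polynomially many queries. Those of \cite{JNR}
concern random noise, which has to be averaged out. None of them suggests that
in a fixed dimension, under bounded errors, an attainable accuracy can cost
more than a power of a logarithm.

Our main result is that this happens for coordinate comparisons with three
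variables. After $N$ comparisons with adversarial error $\Delta$, the worst-case
error of any method on a cube is at least of order
\[
\frac{(MR^2)^{2/5}\Delta^{3/5}}{N}
\qquad\text{and}\qquad
\frac{(LR)^{3/5}\Delta^{2/5}}{N}
\]
for smooth functions (with $\Delta\le MR^2\le LR$) and for Lipschitz functions
(with $\Delta\le LR$), respectively (Theorem~1). Two auxiliary upper bounds show
what this means. On a square, a halving method reaches the errors
$O((MR^2)^{1/3}\Delta^{2/3})$ and $O(\sqrt{LR\Delta})$ with
$O(\log^2(2LR/\Delta))$ comparisons (Theorem~2), and errors of smaller order
cannot be guaranteed (Example~1). The same orders are attainable on a cube
(Theorem~3). Thus there is a range of accuracies that are attainable in both
dimensions, at a polylogarithmic cost for two variables but only at a
polynomial cost for three (Corollary~1). The lower bound says nothing about
exact comparisons, or about the coarser accuracy $R\sqrt{M\Delta}$.

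All norms are Euclidean, and $c,C$, with or without indices, are positive
absolute constants.

\section{Description of the class of methods}

Let $\Pi\subset\R^d$ be a cube with side $R$ and edges parallel to the
coordinate vectors $e_1,\dots,e_d$. Let $f:\Pi\to\R$ be convex and
$L$-Lipschitz, and put $f^*=\min_\Pi f$. We treat two cases together and label
them by $\nu$.

\begin{itemize}
\item \emph{Lipschitz case}, $\nu=0$. Nothing more is assumed, and $V=LR$.
\item \emph{Smooth case}, $\nu=1$. The gradient of $f$ exists and is
$M$-Lipschitz, $L\ge MR$, and $V=MR^2$.
\end{itemize}

A \emph{coordinate comparison} is an ordered pair of points of $\Pi$ on a line
parallel to a coordinate axis. The oracle returns one of the two points.
Returning $x$ rather than $y$ is \emph{admissible} if
\[
f(x)\le f(y)+\Delta .
\]
An oracle for $f$ is any fixed rule whose answers are all admissible. In
particular, as in \cite{LGK,C}, the error may depend on the pair. A
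\emph{method} knows the parameters of the problem, makes coordinate
comparisons, possibly adaptively and at random, and outputs a point of $\Pi$.
Only comparisons are counted.

Throughout, $0<\Delta\le V$. Put
\[
\kappa=\frac{\Delta}{V},\qquad
\ell=R\kappa^{1/(2+\nu)},\qquad
\eps_*=V\kappa^{(1+\nu)/(2+\nu)} .
\]
Then $\ell\le R$ and
\begin{equation}\label{scales}
\Delta\le\frac{R\Delta}{\ell}=\eps_*,\qquad
\eps_*=L\ell\ \ (\nu=0),\qquad \eps_*=M\ell^2\ \ (\nu=1).
\end{equation}
Shifting and rescaling the argument, and dividing $f$ by $V$, gives the
\emph{normalized problem}: $\Pi=[-\frac12,\frac12]^d$, $V=1$, $\Delta=\kappa$.

The next example shows how an oracle can conceal the slope of a narrow oblique
valley.

\begin{example}
In the normalized problem with $d\ge2$, put
\[
r=\frac{|x_1-x_2|}{\ell},\qquad t=x_1+x_2,\qquad
f^\pm(x)=\frac{\eps_*}{6}\sqrt{r^2+(2\pm t)^2}.
\]
The square root is the norm of an affine map and is at least $1$. So $f^\pm$
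is convex, with Lipschitz constant at most $\sqrt2\eps_*/(6\ell)$ and Hessian
norm at most $\eps_*/(3\ell^2)$. Both functions therefore belong to the class.

Let the oracle return the point with the smaller $r$, and the first point in
case of a tie. If $x\ne y$ lie on a coordinate line and $r(x)\le r(y)$, then
$|t(x)-t(y)|\le2\ell r(y)$. The square root increases with $r$, and its
derivative in $t$ is at most $3/r$ in absolute value. Hence
$f^\pm(x)-f^\pm(y)\le\eps_*\ell=\Delta$, and the same oracle serves both
functions. Each has minimum $\eps_*/6$, while $f^++f^-\ge4\eps_*/6$ everywhere.
Consequently every method, on one of the two functions, has error at least
$\eps_*/6$ with probability at least $1/2$.
\end{example}

\section{Justification of the lower bound}

For $\eps\gg\eps_*$, Theorem~3 below shows that the slope of a valley cannot be
concealed from all comparisons at once. With three variables we will conceal
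it from all but a small, randomly placed set of comparisons.

\begin{theorem}
There is $c>0$ with the following property. Let $d\ge3$, $0<\Delta\le V$ and
$N\ge1$. For every randomized method making at most $N$ coordinate comparisons
there are a function $f$ of the class and an oracle for it such that, with
probability at least $2/5$, the output $\hat x$ satisfies
\[
f(\hat x)-f^*\ \ge\ \frac{cV\kappa^{(2+\nu)/5}}{N}=
\begin{cases}
c\,(LR)^{3/5}\Delta^{2/5}/N&\text{in the Lipschitz case},\\[2pt]
c\,(MR^2)^{2/5}\Delta^{3/5}/N&\text{in the smooth case}.
\end{cases}
\]
\end{theorem}

In suitable coordinates the cross-section of our valley is a disc, and passing
from one end of a coordinate chord to the other is a reflection of the disc.
Products of these reflections give rotations through two small angles, one $q$
times the other. The smaller rotation is accompanied by a change of $x_2$,
which measures position along the valley, and the larger one is not. We cancel
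this change by a sawtooth function of the angle whose period is the larger
angle. The cancellation fails only at the drops of the sawtooth. This imitates
a familiar use of Rokhlin towers in ergodic theory \cite{H}: a constant is a
coboundary outside a set of small measure. The final averaging is the standard
argument of Yao \cite{Y}.

\begin{proof}
We work with the normalized problem. It suffices to take $d=3$, since the
functions may ignore further variables, along which every answer is then
admissible. If $N>\kappa^{-1/(10+5\nu)}$, then $\kappa^{(2+\nu)/5}/N<\eps_*$ and
Example~1 proves the claim. So assume
\begin{equation}\label{range}
N\le\kappa^{-1/(10+5\nu)} .
\end{equation}
Put $q=48N$. Steps 1--5 use parameters $\rho>0$ and $\lambda\ge1$ such that
\begin{equation}\label{small}
\rho\,q^5\lambda^{2+\nu}\le c_0 ,
\end{equation}
where $c_0\le1/8$ is a sufficiently small absolute constant. They are chosen in
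Step~6.

\medskip\noindent\textbf{1. The valley and the reference rule.}
Put
\[
m=\lceil q\lambda\rceil,\qquad \sigma=\frac{\pi}{2m},\qquad
\theta_1=0,\quad\theta_2=\frac{\sigma}{q},\quad\theta_3=\sigma .
\]
Then $q\sigma\le\pi/(2\lambda)$ and $1/\sigma\le2q\lambda$. Identify $\R^2$
with $\mathbb C$ and define
\[
z(x)=\frac1\rho\sum_{j=1}^3x_je^{i\theta_j}=re^{i\varphi},\qquad r=|z(x)|.
\]
The line $z=0$ has direction
$(\sin(\theta_3-\theta_2),-\sin\theta_3,\sin\theta_2)$. The second coordinate
of this vector is the largest in absolute value. Hence the line contains points
of $\Pi$ with $x_2=1/2$ and with $x_2=-1/2$.

The \emph{reference rule} answers a comparison by returning the point with the
smaller $|z|$, and the first point in case of a tie.

\medskip\noindent\textbf{2. The sawtooth.}
Fix a smooth even function $b\ge0$ supported in $[-1,1]$ with integral $1$, and
let $b_q(s)=\sum_{n\in\mathbb Z}q\,b(q(s-n))$. For $\xi\in[0,1]$ put
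\[
S(s)=s-\frac12\int_0^s\bigl(b_q(u-\xi)+b_q(u+\xi)\bigr)\,du .
\]
The integrand is even and $1$-periodic with mean $2$. So $S$ is odd and
$1$-periodic, and $|S|\le1$, $|S'|\le Cq$, $|S''|\le Cq^2$. If $s-\xi$ and
$s+\xi$ are both at distance more than $2/q$ from $\mathbb Z$, the integrand
vanishes on $[s-1/q,s]$, and
\begin{equation}\label{good}
S(s-1/q)=S(s)-1/q .
\end{equation}
Thus, for each fixed $s$, equality \eqref{good} holds for all $\xi$ outside a
set of measure at most $8/q$.

Define
\[
h(\varphi)=-2q\cos\varphi\;S\!\left(\frac{\varphi}{2\sigma}\right).
\]
Since $\pi/(2\sigma)$ is an integer and $S$ is odd, $h$ is $2\pi$-periodic and
\begin{equation}\label{sym}
h(\pi-\varphi)=h(\varphi).
\end{equation}
Also $|h|\le2q$ and $|h|+|h'|+|h''|\le Cq^3/\sigma^2\le4Cq^5\lambda^2$.

For $\nu=0$ let $\chi\equiv1$. For $\nu=1$ fix a smooth function
$\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.
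Put
\[
g(r)=r\chi(\lambda r),\qquad p(z)=\rho\,g(r)h(\varphi).
\]
In the orthonormal basis formed by the radial vector and the angular vector
$\tau$, for $r>0$,
\[
\nabla p=\rho\begin{pmatrix}g'h\\ gh'/r\end{pmatrix},\qquad
\nabla^2p=\rho\begin{pmatrix}g''h&(g/r)'h'\\
(g/r)'h'&g'h/r+gh''/r^2\end{pmatrix}.
\]
For $\nu=0$ the only nonzero entry of the Hessian is the last one,
$\rho(h+h'')/r$. For $\nu=1$ the function $p$ vanishes when $r\le1/\lambda$,
and $|g''|$, $|(g/r)'|$, $|g'|/r$ and $g/r^2$ are at most $C\lambda$. In both
cases $|g'|$ and $g/r$ are bounded by an absolute constant. So \eqref{small},
with $c_0$ small enough, gives
\begin{equation}\label{pbounds}
|p|\le\frac r2,\qquad\|\nabla p\|\le1,\qquad
\pm\nabla^2p\preceq I+\frac{1-\nu}{r}\,\tau\tau^{\top}.
\end{equation}

\medskip\noindent\textbf{3. The functions.}
Let $K=2000$ and $u_+=\max\{u,0\}$, and define
\[
B(r)=\sqrt{1+r^2}+(1-\nu)r,\qquad \Phi(r,w)=KB(r)+(w-r^2)_+^3,
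\]
\[
\psi(x)=x_2+p(z(x)),\qquad F_\xi^\pm(x)=\Phi\bigl(|z(x)|,\,2\pm\psi(x)\bigr).
\]
We consider these functions on the larger cube $\Pi'=[-1,1]^3$, where
$|\psi|\le1+r/2$. For $r\ge2$ we have $2\pm\psi\le3+r/2\le r^2$, and so
\begin{equation}\label{outside}
F_\xi^\pm=KB(r)\qquad(r\ge2).
\end{equation}
For $r\le2$ we have $2\pm\psi\le4$. Moreover,
\begin{equation}\label{mono}
0\le\partial_w\Phi\le48,\qquad
\partial_r\Phi\ge r\Bigl(\frac{K}{\sqrt5}-96\Bigr)\ge0
\qquad(0\le r\le2,\ w\le4).
\end{equation}

To check convexity, regard $F_\xi^\pm$ as a function of $(z,x_2)$, which
depends linearly on $x$. It is of class $C^2$ for $z\ne0$, and for $r>2$ its
Hessian is positive semidefinite by \eqref{outside}. For $0<r\le2$ the Hessian
$H$ of $z\mapsto B(|z|)$ satisfies
\[
H\succeq\frac1{12}I+\frac{1-\nu}{r}\,\tau\tau^{\top},
\]
since $(1+r^2)^{-3/2}\ge1/12$. By \eqref{pbounds}, therefore,
$2I\mp\nabla^2p\preceq36H$. Put $u=2\pm\psi-r^2\le4$. The Hessian of
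$F_\xi^\pm$ is the sum of $6u_+\nabla u\nabla u^{\top}$ and of a matrix whose
only nonzero block, in the variables $z$, is
\[
KH+3u_+^2(\pm\nabla^2p-2I)\succeq(K-48\cdot36)H\succeq0 .
\]
Thus $F_\xi^\pm$ is convex on every segment of $\Pi'$ that misses the line
$z=0$. By continuity it is convex on $\Pi'$.

By \eqref{pbounds} and \eqref{outside}, the gradient in the variables $(z,x_2)$
is bounded by an absolute constant. For $\nu=1$ the function is $C^2$
everywhere, and its Hessian is bounded in the same way. The map
$x\mapsto(z,x_2)$ has norm at most $2/\rho$. Hence, for some $C_1\ge816$, the
function $F_\xi^\pm$ is $C_1/\rho$-Lipschitz, and for $\nu=1$ its gradient is
$C_1/\rho^2$-Lipschitz.

\medskip\noindent\textbf{4. The two functions have no common approximate
minimizer.}
Evaluating at the points found in Step~1 gives
$\min_\Pi F_\xi^\pm\le K+(3/2)^3$. For $r\le2$, \eqref{mono} and the convexity
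of $u_+^3$ give
\[
F_\xi^++F_\xi^-\ge2K+(2+\psi)_+^3+(2-\psi)_+^3\ge2K+16 .
\]
For $r\ge2$ the bound $2K+16$ follows from \eqref{outside}. Hence at each point
of $\Pi$ at least one of the two functions exceeds its minimum by more
than~$4$.

\medskip\noindent\textbf{5. The reference rule is rarely inadmissible.}
Fix distinct $x,y\in\Pi$ on a line parallel to $e_j$, with $|z(x)|\le|z(y)|$.
We claim that for all $\xi$ outside a set of measure at most $8/q$, and for
both signs,
\begin{equation}\label{claim}
F_\xi^\pm(x)\le F_\xi^\pm(y)+816\,\frac{\rho}{\lambda}.
\end{equation}
Write $z(y)=re^{i\varphi}$. Here $r>0$, because $z$ is injective on the line.

Suppose first that $r\ge2$. If $|z(x)|\ge2$, then \eqref{outside} gives
$F_\xi^\pm(x)\le F_\xi^\pm(y)$. Otherwise \eqref{mono} gives
$F_\xi^\pm(x)\le\Phi(2,4)=KB(2)\le F_\xi^\pm(y)$.

Now let $r<2$, and put
\[
y'=y-2\rho r\cos(\varphi-\theta_j)\,e_j,\qquad\text{so that}\qquad
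z(y')=re^{i(\pi+2\theta_j-\varphi)} .
\]
We have $y'\in\Pi'$, since $4\rho\le1/2$. The points of the line with
$|z|\le r$ form the segment $[y,y']$, so this segment contains $x$. By
convexity it suffices to prove \eqref{claim} with $y'$ in place of $x$. Since
$|z(y')|=|z(y)|$, by \eqref{mono} it suffices to prove
\begin{equation}\label{psi}
|\psi(y')-\psi(y)|\le17\rho/\lambda .
\end{equation}

Let $a_2=2\cos(\varphi-\theta_2)$ and $a_1=a_3=0$, so that
$y'_2-y_2=-\rho ra_j$. Put
\[
D_j=h(\varphi-2\theta_j)-h(\varphi)-a_j .
\]
By \eqref{sym},
\begin{equation}\label{diff}
\psi(y')-\psi(y)=\rho r\bigl(\chi(\lambda r)D_j-(1-\chi(\lambda r))a_j\bigr).
\end{equation}
With $s=\varphi/(2\sigma)$, the definition of $h$ and the bound $|S|\le1$ give
\[
h(\varphi-2\theta_j)-h(\varphi)
=-2q\cos\varphi\,\bigl(S(s-\theta_j/\sigma)-S(s)\bigr)+\zeta_j,
\qquad|\zeta_j|\le4q\theta_j .
\]
For $j=1,3$ the number $\theta_j/\sigma$ is an integer, so $|D_j|\le4q\sigma$
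for every $\xi$. For $j=2$ it equals $1/q$. Outside a set of $\xi$ of measure
at most $8/q$ we may use \eqref{good}, and then
\[
|D_2|\le|2\cos\varphi-2\cos(\varphi-\theta_2)|+4\sigma
\le\frac{2\sigma}{q}+4\sigma\le4q\sigma .
\]
In all three cases $|D_j|\le2\pi/\lambda$. Also $r<2$, $|a_j|\le2$ and
$r(1-\chi(\lambda r))\le2/\lambda$. So the absolute value of \eqref{diff} is at
most $(4\pi+4)\rho/\lambda$. This proves \eqref{psi} and \eqref{claim}.

\medskip\noindent\textbf{6. Choice of the parameters.}
For a small constant $c_1\le1$ define $\rho$, $\lambda$ and $f_\xi^\pm$ by
\[
\rho^{1+\nu}=\frac{c_1\kappa^{(2+\nu)/5}}{N},\qquad
\lambda=\max\Bigl\{1,\frac{\rho^{2+\nu}}{\kappa}\Bigr\},\qquad
f_\xi^\pm=\frac{\rho^{1+\nu}}{C_1}F_\xi^\pm .
\]
We verify \eqref{small}. For $\nu\in\{0,1\}$ we have $1+(2+\nu)^2=5(1+\nu)$.
So if $\lambda>1$, then
\[
\rho q^5\lambda^{2+\nu}=q^5\rho^{5(1+\nu)}\kappa^{-(2+\nu)}=(48c_1)^5 .
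\]
If $\lambda=1$, the left side of \eqref{small} equals
$48^5c_1\kappa^{2/5}N^4$ for $\nu=0$, and
$48^5\sqrt{c_1}\,\kappa^{3/10}N^{9/2}$ for $\nu=1$. By \eqref{range} both are
at most $48^5\sqrt{c_1}$. Hence \eqref{small} holds for a suitable absolute
constant $c_1$.

By Step~3 the functions $f_\xi^\pm$ belong to the normalized class. Inequality
\eqref{claim} implies
$f_\xi^\pm(x)\le f_\xi^\pm(y)+\rho^{2+\nu}/\lambda\le f_\xi^\pm(y)+\Delta$.

\medskip\noindent\textbf{7. Averaging.}
The oracle for $f_\xi^\pm$ follows the reference rule whenever that answer is
admissible. Otherwise it returns the other point, which then has the smaller
value.

Fix the random choices of the method and run it against the reference rule.
This produces at most $N$ comparisons and an output, none of which depends on
$\xi$ or on the sign. By Steps 5 and 6, outside a set of $\xi$ of measure at
most $8N/q=1/6$, all these answers are admissible for both $f_\xi^+$ and
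$f_\xi^-$. For such $\xi$ the actual runs on the two functions coincide with
this run. By Step~4 the error exceeds $4\rho^{1+\nu}/C_1$ in at least one of
them.

Now choose $\xi$ and the sign uniformly and independently. The error exceeds
$4\rho^{1+\nu}/C_1$ with probability at least
$\frac56\cdot\frac12>\frac25$. So the same is true for some fixed $\xi$ and
sign, with the probability taken over the choices of the method. The theorem
follows with $c=\min\{1/6,\,4c_1/C_1\}$.
\end{proof}

\begin{remark}
The line $z=0$ does not depend on $\xi$ or on the sign, and may be given to the
method in advance. The whole cost is that of one halving decision: which end of
a known valley is the lower one.
\end{remark}

\begin{remark}
In the smooth case, comparing $x$ with a point at distance
$\frac12\sqrt{\Delta/M}$ along $e_j$ gives the sign of $\partial_jf(x)$
whenever $|\partial_jf(x)|>3\sqrt{M\Delta}$. So Theorem~1 also covers methods
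that read signs of partial derivatives, as in \cite{PS}, if the derivatives
carry adversarial errors of this size.
\end{remark}

\begin{remark}
The restriction to coordinate lines is essential. Golden section search with
comparison error $\Delta$ has error $\Delta$ times a logarithm
\cite[Theorem~1]{C}; the proof uses only convexity and the Lipschitz condition.
If arbitrary points can be compared, this applies recursively to the partial
minima of $f$. In a fixed dimension it gives error $\Delta$ times a power of a
logarithm, at a polylogarithmic cost.
\end{remark}

\section{On the halving method on a square}

We now show that Theorem~1 is false for $d=2$. We follow the halving scheme of
\cite{PS,C}, but choose the side by searching from both ends of a horizontal
segment of length $\ell$.

Let $\Pi=[0,R]^2$, $\delta=\Delta/(2L)$ and $n=\lceil\log_2(2LR/\Delta)\rceil$.
A \emph{search} on $[0,T]$ with a given test is the following bisection. While
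the current interval is longer than $\delta$, test its midpoint; keep the right
half after a success and the left half after a failure. The result is the right
end of the last interval. For $T\le R$ a search makes at most $n$ tests.

The method maintains a horizontal strip, initially $\Pi$. Let $x_2=y$ be its
midline. An iteration has three steps.

\begin{enumerate}
\item Search on $[0,R-\ell]$, where the test at $a$ succeeds if the oracle
prefers $(a+\ell,y)$ to $(a,y)$. With the result $a$, put $A=(a,y)$ and
$B=(a+\ell,y)$. Compare $A$ with $B$, and call the returned point $X_y$.
\item For each $X\in\{A,B\}$ and $e\in\{e_2,-e_2\}$, search on $[0,T]$, where
$T$ is the distance from $X$ to the horizontal side of $\Pi$ in the direction
$e$. The test at $t$ succeeds if the oracle prefers $X+te$ to $X$.
\item Keep the half of the strip in the direction $e$ that gave the largest of
the four results. Break ties arbitrarily.
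\end{enumerate}

After $n$ iterations the method outputs the last point $X_y$.

\begin{theorem}
Let $d=2$ and $0<\Delta\le V$. In both cases, and for every oracle, this method
makes at most $n(5n+1)$ comparisons and has error at most $27\eps_*$.
\end{theorem}

\begin{proof}
The count is immediate from the description.

\medskip\noindent\textbf{1. What the searches guarantee.}
The left end of the last interval of a search is $0$ or a success, and the
right end is $T$ or a failure. A shift by $\delta$ changes $f$ by at most
$\Delta/2$. For the horizontal search this gives
\begin{equation}\label{hor}
\begin{aligned}
&f(B)\le f(A)+2\Delta,&&\text{unless $A$ is within $\delta$ of the left side},\\
&f(A)\le f(B)+2\Delta,&&\text{unless $B$ is within $\delta$ of the right side}.
\end{aligned}
\end{equation}
A vertical search has a result $s>0$, and
\begin{equation}\label{ver}
\begin{aligned}
&f(X+te)\le f(X)+2\Delta&&(0\le t\le s),\\
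&f(X+te)\ge f(X)-2\Delta&&(s<t\le T).
\end{aligned}
\end{equation}
The first inequality holds at $t=s$ and extends by convexity. For the second,
the right end of the interval decreases by at most a factor of two at each
step. So some failure $t'$ lies in $[t/2,t]$, and convexity gives
$f(X+te)-f(X)\ge(t/t')(f(X+t'e)-f(X))\ge-2\Delta$.

Finally, by \eqref{scales} and the Lipschitz condition on $f$ or on $\nabla f$,
\begin{equation}\label{interp}
f((1-\alpha)X+\alpha Y)\ge(1-\alpha)f(X)+\alpha f(Y)-\eps_*
\end{equation}
whenever $\|X-Y\|\le\ell$ and $0\le\alpha\le1$.

Put $\mu=\min\{f(A),f(B)\}$. In Steps 2--4 we prove that
\begin{equation}\label{discard}
f(P)\ge\mu-12\eps_*
\end{equation}
for every $P\in\Pi$ on the line $x_2=y$ or on its rejected side. Properties
\eqref{hor}--\eqref{interp} are preserved by horizontal and vertical
reflections. So we may assume that the largest result $s$ belongs to the search
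downward from $B$, and that the upper side is rejected.

\medskip\noindent\textbf{2. Points above the segment $AB$.}
For $0\le t\le s$, convexity, \eqref{ver} and \eqref{interp} give
\begin{align*}
f(B+te_2)&\ge2f(B)-f(B-te_2)\ge f(B)-2\Delta,\\
f(A+te_2)&\ge2f\bigl(\tfrac{A+B}{2}\bigr)-f(B-te_2)\ge f(A)-4\eps_*,
\end{align*}
whenever the points on the left lie in $\Pi$. For $t>s$ the same final bounds
follow from \eqref{ver}. By \eqref{interp}, $f\ge\mu-5\eps_*$ on and between
the two upward rays from $A$ and $B$. If $A$ or $B$ is within $\delta$ of the
corresponding side, the Lipschitz condition extends this bound to that side.
We may therefore use the relevant inequality of \eqref{hor} in each of the next
two steps.

\medskip\noindent\textbf{3. Points to the right of $B$.}
The segment $AP$ meets the upward ray from $B$ at a point $Z$ with
$f(Z)\ge f(B)-2\Delta\ge f(A)-4\Delta$. Since $\|P-A\|/\|Z-A\|\le R/\ell$,
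convexity gives $f(P)\ge f(A)-4\Delta R/\ell\ge\mu-4\eps_*$.

\medskip\noindent\textbf{4. Points to the left of $A$.}
Write $P=A-ue_1+te_2$ with $0<u\le a$ and $t\ge0$, and put $v=t\ell/s$.

(i) If $u<v-\ell$, the segment $BP$ meets the upward ray from $A$ at a height
greater than $s$. There $f\ge f(A)-2\Delta\ge f(B)-4\Delta$. As in Step~3,
$f(P)\ge\mu-4\eps_*$.

(ii) If $u\ge v$, the line $PA$ meets the downward ray from $B$ at a depth at
most $s$. There $f\le f(B)+2\Delta\le f(A)+4\Delta$. Hence
$f(P)\ge f(A)-4\Delta u/\ell\ge\mu-4\eps_*$.

(iii) Let $v-\ell\le u<v\le a$. The points at the same height as $P$ whose
first parameter ranges over $[\max\{v-\ell,0\},v]$ form a segment in $\Pi$ of
length at most $\ell$. Its left end is covered by (ii). Its right end lies on
the ray from $A$ or is a limit of points covered by (i). So \eqref{interp}
gives $f(P)\ge\mu-5\eps_*$.

(iv) Let $v-\ell\le u\le a<v$, and put $Z=(P+B)/2$. If $u\le\ell$, then $Z$ is
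covered by Step~2. Otherwise its parameter $v/2$ satisfies
$v/2\le(u+\ell)/2\le a$, so $Z$ is covered by (i)--(iii). In either case
$f(Z)\ge\mu-5\eps_*$. Since $f(B)\le\mu+2\Delta$, we get
$f(P)\ge2f(Z)-f(B)\ge\mu-12\eps_*$. This proves \eqref{discard}.

\medskip\noindent\textbf{5. The error of the output.}
Since $f(X_y)\le\mu+\Delta$, we have $f(X_y)\le f(P)+13\eps_*$ for all $P$ as
in \eqref{discard}. The function $\phi(y)=\min_{x_1}f(x_1,y)$ is $L$-Lipschitz.
The final strip has height at most $\delta$, and the last line examined is one
of its boundaries. A minimizer of $f$ lies in this strip or on the rejected
side of one of its boundary lines. In either case $\phi\le f^*+13\eps_*$ at
some height in the strip. For the last line, therefore,
\[
f(X_y)\le\phi(y)+13\eps_*\le f^*+26\eps_*+L\delta\le f^*+27\eps_* .\qedhere
\]
\end{proof}

\section{On the accuracy attainable on a cube}

It remains to show that Theorem~1 limits the speed of methods, and not the
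accuracy that they can eventually reach.

\begin{theorem}
Let $d\ge2$ and $0<\Delta\le V$. In both cases there is a deterministic method
that makes at most $d(\sqrt d\,LR/\Delta+2)^{d+1}$ coordinate comparisons and
has error at most $3d^2\eps_*$ for every oracle.
\end{theorem}

\begin{proof}
\textbf{1. Reduction to a weighted sum.}
Let $\Pi=[0,R]^d$. Take a uniform grid with $\lceil\sqrt d\,LR/\Delta\rceil$
intervals on each edge, and compare all pairs of grid points that differ in one
coordinate. Consider all functions $g$ of the class for which these answers are
admissible; $f$ is among them. We show that they have a common point $x$ with
$g(x)-g^*\le3d^2\eps_*$. The method outputs such a point.

By compactness it suffices to treat finitely many functions $g_1,\dots,g_m$.
By the minimax theorem it suffices to show that, for all weights $p_k\ge0$ with
sum $1$, the function $h=\sum_kp_kg_k$ satisfies
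\begin{equation}\label{goal}
\sum_kp_kg_k^*\ge h^*-3d^2\eps_* .
\end{equation}

\medskip\noindent\textbf{2. A consequence of the common answers.}
Let $X,Y$ lie on a coordinate line, and put $D_k=g_k(Y)-g_k(X)$. Rounding each
coordinate to the grid changes each value by at most $\Delta/2$, and keeps the
points on a common coordinate line. Hence either all $D_k\le2\Delta$ or all
$D_k\ge-2\Delta$. So one of the numbers $P_\pm=\sum_kp_k(\pm D_k)_+$ is at most
$2\Delta$. Also $h(Y)-h(X)=P_+-P_-$. It follows that, for any
$\eta_k\in[0,R]$,
\begin{equation}\label{chord}
\sum_kp_k\eta_kD_k\ge-RP_-\ge\eta\,(h(Y)-h(X))-2R\Delta ,
\end{equation}
where $\eta=0$ if $P_-\le2\Delta$, and $\eta=R$ otherwise.

\medskip\noindent\textbf{3. A sublevel set.}
Let $\bar x$ minimize $h$ on $\Pi$. Put $v=0$ in the Lipschitz case and
$v=\nabla h(\bar x)$ in the smooth case. Optimality gives
$v_i(\eta-\bar x_i)\ge0$ for all $i$ and all $\eta\in[0,R]$. Define
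\[
\bar h(x)=h(x)-h^*-\langle v,x-\bar x\rangle\ge0,\qquad
Q=\{x\in\Pi:\ \bar h(x)\le\eps_*\}.
\]
By \eqref{scales}, the convex set $Q$ contains all points of $\Pi$ within
distance $\ell$ of $\bar x$. So it has a chord of length at least $\ell$ in
each coordinate direction. Let $Q_i$ be the projection of $Q$ along $e_i$.
Chord length is a nonnegative concave function on $Q_i$, so comparison with a
cone gives
\begin{equation}\label{vol}
\operatorname{vol}_dQ\ge\frac{\ell}{d}\operatorname{vol}_{d-1}Q_i .
\end{equation}

\medskip\noindent\textbf{4. Integration along a chord.}
Let $y^k$ minimize $g_k$. Take a chord of $Q$ parallel to $e_i$, with
$x_i=s\in[a,b]$. Apply \eqref{chord} to its ends, with $\eta_k=y_i^k$:
\[
\int_a^b\sum_kp_k(y_i^k-s)\,\partial_ig_k\,ds
\ge\int_a^b(\eta-s)\,\partial_ih\,ds-2R\Delta .
\]
Integration by parts shows that the integral on the right equals
\[
\Bigl[(\eta-s)(\bar h-\eps_*)\Bigr]_a^b
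+\int_a^b\bigl(\bar h-\eps_*+v_i(\eta-s)\bigr)\,ds .
\]
Both boundary contributions are nonnegative. Indeed, at $b$ either
$\bar h=\eps_*$ or $b=R$, and at $a$ either $\bar h=\eps_*$ or $a=0$. The last
integrand is at least $v_i(\bar x_i-s)-\eps_*$.

\medskip\noindent\textbf{5. Averaging over $Q$.}
Let $\mathbb E$ denote the mean over $x\in Q$; the gradients exist almost
everywhere. Integrate the bound of Step~4 over $Q_i$, divide by the volume of
$Q$, and sum over $i$. By \eqref{vol} and \eqref{scales},
\[
\mathbb E\sum_kp_k\langle\nabla g_k(x),y^k-x\rangle
\ge\mathbb E\langle v,\bar x-x\rangle-d\eps_*-2d^2\eps_* .
\]
Convexity gives $g_k^*\ge g_k(x)+\langle\nabla g_k(x),y^k-x\rangle$. Therefore
\[
\sum_kp_kg_k^*\ge h^*+\mathbb E\,\bar h-3d^2\eps_* ,
\]
which implies \eqref{goal}.
\end{proof}

Substituting $\Delta=\eps^k$ into Theorems 1--3 gives the separation announced
in the introduction.

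\begin{corollary}
Let $L=R=1$, and let $M=1$ in the smooth case. Let $\Delta=\eps^k$, where $k$
is fixed, $2<k<5/2$ in the Lipschitz case, and $3/2<k<5/3$ in the smooth case.
For all sufficiently small $\eps$ the following statements hold.
\begin{enumerate}
\item On the square, $O(\log^2(1/\eps))$ coordinate comparisons guarantee
accuracy~$\eps$.
\item On the three-dimensional cube, $O(\eps^{-4k})$ coordinate comparisons
guarantee accuracy $\eps$.
\item On that cube, every method that guarantees accuracy $\eps$ with
probability at least $2/3$ needs at least $c\,\eps^{-(1-2k/5)}$ coordinate
comparisons in the Lipschitz case, and at least $c\,\eps^{-(1-3k/5)}$ in the
smooth case.
\end{enumerate}
\end{corollary}

\section{Conclusion}

With coordinate comparisons subject to bounded adversarial errors, the halving
scheme of \cite{PS} can be made to run at a polylogarithmic cost on a square
down to the limiting accuracy $\eps_*$, up to a constant factor. No method has
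this property for three variables. There, an error $\eps=O(\eps_*)$ is still
attainable, but by Theorem~1 it costs $\Omega((MR^2/\eps)^{1/10})$ comparisons
in the smooth case and $\Omega((LR/\eps)^{1/5})$ in the Lipschitz case. The
constants have not been optimized, and the separation is an asymptotic
statement.

The polynomial upper bound of Theorem~3 is far from the lower bound, and the
exact complexity on a cube remains open. In particular, we do not know whether
errors of order $\Delta^{3/5}$ and $\Delta^{2/5}$ can be reached there with a
polylogarithmic number of comparisons.

\end{document}
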